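\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\JJ{\mathbb{J}}
\def\EE{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}

\title{Ridgeless Spectral Bounds for Gaussian Kernel Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Spectral guarantees for quadrature features usually involve a ridge parameter, which hides the small eigenvalues of the Gram matrix. We ask how many nodes are needed for the Gaussian kernel when the ridge is zero, so that all $M$ eigenvalues must be reproduced with small relative error. On an interval $[-\tau,\tau]$, the answer exceeds the rank bound $M$ by an amount independent of $M$ and of the spacing of the data. As first $M$ and then $\tau$ tend to infinity, this excess is $(2+o(1))\tau^2$ for the Gauss--Hermite rule and $(2/\pi+o(1))\tau^2$ for the best positive rule. The limiting Gauss--Hermite error depends on the data only through their variance, and it has a Tracy--Widom transition. If the variance is known, exactly $M$ nodes suffice asymptotically. For random data in a cube in $\RR^q$, the tensor Gauss--Hermite rule needs $(q!+o(1))M$ nodes.
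\end{abstract}

\maketitle

\section{Introduction}

The Gaussian kernel is an average of plane waves with respect to the standard Gaussian measure $\gamma$:
\[
K(x,y)=e^{-|x-y|^2/2}=\int_{\RR^q}e^{iw\cdot(x-y)}\,d\gamma(w).
\]
Replacing $\gamma$ by a quadrature rule with $N$ nodes gives $N$ explicit features, and turns the Gram matrix $\KK$ of $M$ data points into a matrix $\widehat\KK$. Cloninger, Le Gia and Mhaskar \cite{CLM} judge such a rule by the inequality
\begin{equation}\label{eq:goal}
(1-\Delta)(\KK+\lambda I)\ll\widehat\KK+\lambda I\ll(1+\Delta)(\KK+\lambda I),
\end{equation}
where $\ll$ is the positive semi-definite order. They prove it when their bound on $\|\KK-\widehat\KK\|$ is at most $\Delta(\lambda+\sigma_M)$, where $\sigma_M$ is the least eigenvalue of $\KK$. In their Gauss--Hermite experiments, the violation of \eqref{eq:goal} decays rapidly for nearly every $\lambda$ tested and often vanishes.

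This suggests a question. \emph{Can one rule satisfy \eqref{eq:goal} with $\lambda=0$ for every set of $M$ points in a given region, and how many nodes does it need?}

The case $\lambda=0$ implies all the others. It controls each eigenvalue of $\KK$ in the relative sense, and it is the case relevant to interpolation and to noise-free likelihoods. Bounds on $\|\KK-\widehat\KK\|$ cannot reach it, because $\sigma_M\to0$ when two points merge. Even for well spread points on an interval, $\sigma_M$ is factorially small in $M$ \cite{KO}.

Comparing ranks shows that $N\ge M$ is necessary. We show that on the line this is nearly sufficient, and we determine the excess. The reason is that the span of $M$ exponentials differs from the polynomials of degree less than $M$ essentially only in the Hermite coefficients of index close to $M$. This boundary layer has an explicit limit.

\subsection{Related work}

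\paragraph{\bf Quadrature features.}
Avron et al.\ \cite{AKM} studied \eqref{eq:goal} for random Fourier features. Dao, De Sa and R\'e \cite{DDR} proved pointwise bounds for Gaussian quadrature features, and Shustin and Avron \cite{SA} proved spectral bounds for Gauss--Legendre features with a positive ridge. Like \cite{CLM}, these results give no node count at $\lambda=0$ that is uniform in the data. Scaled Gauss--Hermite nodes appear in \cite{KS}, for the different purpose of integrating functions in the Gaussian kernel space.

\paragraph{\bf Discretization of norms.}
At $\lambda=0$, \eqref{eq:goal} is a Marcinkiewicz--Zygmund inequality for exponential sums with $M$ terms. A rule built from the data can achieve it with $O(M/\Delta^2)$ nodes \cite{BSS}. For rules chosen in advance, the closest result we know is that of Erd\'elyi, Musco and Musco \cite{EMM}. Their leverage score bound on the line yields, for fixed $\Delta$, a random rule with $O(M^{3/2}\log M)$ nodes that works with high probability for each given data set. It does not need bounded data. For bounded data we obtain $M+O(1)$ nodes, deterministically and for all data sets at once. Simultaneous discretization for finite dictionaries is studied in \cite{DT}.

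\paragraph{\bf Sources of the methods.}
Viewing a span of Gaussians as a perturbed polynomial space is familiar from the flat limit \cite{BU,FLF}; here the bandwidth is fixed and $M\to\infty$. Positive rules obtained by altering the end of a Jacobi matrix are classical; see Peherstorfer \cite{P}. Our lower bound compares traces, in the spirit of Landau \cite{L}. The passage from Bessel to Airy operators is the one used for random partitions in \cite{BOO,J}.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A bound without ridge or separation.} For $M$ real points of variance $v$, the Gauss--Hermite rule with $M+O(v+\log(2/\Delta))$ nodes satisfies \eqref{eq:goal} for all $\lambda\ge0$, provided every point is within $\sqrt M/12$ of the mean.
\item \textbf{The exact limiting error.} It is the norm of a Hankel matrix of Bessel functions. The transition occurs at $M+2v$ nodes, in a window of width $v^{1/3}$. A slight dilation of the nodes, depending only on $v$, removes the excess.
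\item \textbf{The optimal rule.} For all data in $[-\tau,\tau]$ at once, the least possible excess is asymptotically $2\tau^2/\pi$. Gauss--Hermite quadrature misses it by a factor $\pi$.
\item \textbf{Higher dimensions.} For random scattered data, the tensor rule has a sharp threshold at $q!\,M$ nodes.
\end{enumerate}

Section~\ref{sec:main} states the four theorems and proves the first. Sections~\ref{sec:limit}, \ref{sec:optimal} and \ref{sec:scattered} prove the other three.

\section{Main results}\label{sec:main}

\subsection{Set up}
A \emph{rule} is a finitely supported positive measure $\nu$. For a set $X$ of $M\ge2$ distinct points $x_j$, let
\[
\KK=[K(x_j,x_l)],\qquad \widehat\KK=\Big[\int e^{iw\cdot(x_j-x_l)}d\nu(w)\Big].
\]
With $\mu_1,\dots,\mu_M$ the eigenvalues of $\KK^{-1}\widehat\KK$, we define
\[
\eps(\nu,X)=\max_j|\mu_j-1|,\qquad \eps_1(\nu,X)=\sum_j|\mu_j-1|.
\]
Thus \eqref{eq:goal} holds for all $\lambda\ge0$ if and only if $\eps(\nu,X)\le\Delta$.

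Let $\|\cdot\|$ and $\|\cdot\|_\nu$ be the norms of $L^2(\gamma)$ and $L^2(\nu)$, and let $\EE(X)$ be the span of the functions $e^{iw\cdot x_j}$. The \emph{error operator} of $\nu$ on a finite dimensional space of functions is defined by
\[
\langle Tf,f\rangle=\|f\|_\nu^2-\|f\|^2 .
\]
On $\EE(X)$ its eigenvalues are $\mu_j-1$. So $\eps$ is its norm, $\eps_1$ is its trace norm, and $\det(I+T)=\det\widehat\KK/\det\KK$.

We take $q=1$ unless stated otherwise. Translating $X$ changes neither matrix, so we assume $\sum_jx_j=0$ and put
\[
v(X)=\frac1M\sum_jx_j^2,\qquad R(X)=\max_j|x_j|,\qquad m=M-1 .
\]
A sequence of $M$-point sets $X_M$ is \emph{regular with variance $v$} if $v(X_M)\to v<\infty$ and $R(X_M)=o(\sqrt M)$. Independent samples from any continuous distribution with finite variance are almost surely regular.

The orthonormal Hermite polynomials satisfy $wh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$, and we write $\hat f_l=\langle f,h_l\rangle$. The Gauss--Hermite rule $\nu_n=\sum_j\lambda_j\delta_{w_j}$ is supported on the zeros of $h_n$ and is exact up to degree $2n-1$. Its \emph{dilation} by $r$ is
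\[
\nu_n^r=\sum_j\lambda_j\exp\big(-r+\tfrac12(1-e^{-2r})w_j^2\big)\,\delta_{e^{-r}w_j}.
\]
Finally, with $J_r$ the Bessel function, let $H_k(v)=[J_{k+i+j}(2v)]_{i,j\ge0}$, acting on $\ell^2$. Let $\mathcal A_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(s+x+y)$. Its square is the compression to $(s,\infty)$ of the Airy kernel, which is a nonzero orthogonal projection on $L^2(\RR)$. Hence $\|\mathcal A_s\|$ tends to $1$ as $s\to-\infty$; it tends to $0$ as $s\to\infty$. The Tracy--Widom distribution function is $F_2(s)=\det(I-\mathcal A_s^2)$ \cite{TW}.

\subsection{Main theorems}

\begin{theorem}\label{th:bound}
Let $n\ge M$, $k=n-M+1$ and $\kappa=\max\{v(X)/k,\;R(X)^2/n\}$. If $\kappa\le1/144$, then
\[
\eps(\nu_n,X)\le\eps_1(\nu_n,X)\le22\,k\,(70\kappa)^k .
\]
\end{theorem}

\begin{theorem}\label{th:limit}
Let $(X_M)$ be regular with variance $v$.
\begin{enumerate}
\item[(a)] Fix $k\ge1$ and use the rule $\nu_{M+k-1}$. As $M\to\infty$, $\eps(\nu_{M+k-1},X_M)\to\|H_k(v)\|$ and
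\[
\frac{\det\widehat\KK}{\det\KK}\to D_k(v):=\det\big(I-(-1)^kH_k(v)\big)\det\big(I+(-1)^kH_{k+1}(v)\big).
\]
\item[(b)] If $v\to\infty$ and $(k-2v)/v^{1/3}\to s\in\RR$, then $\|H_k(v)\|\to\|\mathcal A_s\|$ and $D_k(v)\to F_2(s)$.
\item[(c)] With $r=v(X_M)/M$, the $M$-node rule $\nu_M^r$ satisfies $\eps_1(\nu_M^r,X_M)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:optimal}
Fix $\Delta\in(0,1)$. Let $N^*(M,\tau)$ be the least number of nodes of a rule $\nu$ such that $\eps(\nu,X)\le\Delta$ for every $M$-point set $X\subset[-\tau,\tau]$. Let $N^{\rm GH}(M,\tau)$ be the least such number among the rules $\nu_n$. Let $\operatorname{Lim}$ denote either $\liminf_{M\to\infty}$ or $\limsup_{M\to\infty}$. Then, as $\tau\to\infty$,
\begin{align}
\operatorname{Lim}\,\big(N^{\rm GH}(M,\tau)-M\big)&=2\tau^2+O(\tau^{2/3}),\label{eq:GH}\\
\operatorname{Lim}\,\big(N^*(M,\tau)-M\big)&=\Big(\frac2\pi+o(1)\Big)\tau^2.\label{eq:opt}
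\end{align}
\end{theorem}

\begin{theorem}\label{th:scattered}
Fix $q\ge1$, $\delta,\Delta\in(0,1)$, and a bounded probability density on $[-\tau,\tau]^q$. Let $X$ consist of $M$ independent samples. With probability tending to $1$ as $M\to\infty$, the following hold for all $n$:
\[
\eps(\nu_n^{\otimes q},X)\le\Delta\ \text{ if }n^q\ge(1+\delta)\,q!\,M,\qquad
\eps(\nu_n^{\otimes q},X)>\Delta\ \text{ if }n^q\le(1-\delta)\,q!\,M .
\]
\end{theorem}

The proof of Theorem~\ref{th:bound} rests on two lemmas. For later use, we allow repeated points in the first one. Then $\EE(X)$ means the $M$-dimensional solution space of $\prod_j(-i\,d/dw-x_j)f=0$. We need the inequalities
\begin{equation}\label{eq:fact}
l!\ge n!\,n^{l-n}\quad(l\ge0),\qquad l!\le n!\,(e/n)^{n-l}\quad(0\le l\le n).
\end{equation}
The second holds because the geometric mean of $l+1,\dots,n$ is at least $(n!)^{1/n}\ge n/e$.

\begin{lemma}\label{lem:decay}
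Let $n\ge M$, $k=n-m$, $\sqrt e\le\rho\le\sqrt n/(2R(X))$ and $A^2=\exp(k+3v(X)\rho^2)$. The orthogonal projection $P$ onto $\EE(X)$ satisfies
\begin{equation}\label{eq:decay}
\|Ph_l\|\le A\rho^{-(l-m)_+}\quad(l\ge0),\qquad \|h_l-Ph_l\|\le A(\rho/\sqrt e)^{l-m}\quad(l\le m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(t)=\prod_j(1-x_jt)=\sum_r\omega_rt^r$. For $f\in\EE(X)$ put $c_l=i^{-l}\sqrt{l!}\,\hat f_l$. The operator $-i\,d/dw$ sends $(c_l)$ to $(c_{l+1})$, so
\begin{equation}\label{eq:rec}
\sum_{r=0}^M\omega_rc_{l-r}=0\qquad(l\ge M).
\end{equation}
By dimension, every solution of \eqref{eq:rec} arises in this way. Let $c(t)=\sum_lc_lt^l$, and let $[\,\cdot\,]$ denote truncation to degree $m$. Then \eqref{eq:rec} says that
\begin{equation}\label{eq:gen}
c=\omega^{-1}\big[\omega\,[c]\big].
\end{equation}

Since $\sum_jx_j=0$, the inequality $|1-y|^2\le\exp(-2\operatorname{Re}y+|y|^2)$ and the logarithmic series give
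\begin{equation}\label{eq:omega}
|\omega(t)|\le e^{Mv(X)|t|^2/2},\qquad|\omega(t)|^{-1}\le e^{Mv(X)|t|^2}\qquad\text{if }R(X)|t|\le\tfrac12 .
\end{equation}
Truncation is a contraction in $L^2$ of the circle $|t|=\rho/\sqrt n$. So \eqref{eq:gen} and \eqref{eq:omega} yield
\[
\sum_{l\ge0}|\hat f_l|^2\rho^{2l}\frac{l!}{n^l}\le e^{3v(X)\rho^2}\sum_{l\le m}|\hat f_l|^2\rho^{2l}\frac{l!}{n^l}.
\]
Applying \eqref{eq:fact} to the two sides, we obtain
\begin{equation}\label{eq:weighted}
\sum_{l\ge0}\rho^{2(l-m)}|\hat f_l|^2\le A^2\sum_{l\le m}(\rho^2/e)^{l-m}|\hat f_l|^2 .
\end{equation}
The right side is at most $A^2\|f\|^2$. This proves the first bound in \eqref{eq:decay} for $l>m$, and that bound is trivial for $l\le m$. For the second, choose $f\in\EE(X)$ with $\hat f_{l'}=\delta_{ll'}$ for $l'\le m$. Then $\|f-h_l\|^2$ is at most the left side of \eqref{eq:weighted}.
\end{proof}

For a rule $\nu$, put $Q_{l,l'}=\int h_lh_{l'}\,d\nu-\delta_{ll'}$. A Hermite series with geometrically decaying coefficients converges locally uniformly. Hence the error operator on the range of $P$ is
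\begin{equation}\label{eq:T}
T=\sum_{l,l'}Q_{l,l'}\,\langle\,\cdot\,,Ph_l\rangle\,Ph_{l'} .
\end{equation}
The term with index $(l,l')$ has trace norm $|Q_{l,l'}|\,\|Ph_l\|\,\|Ph_{l'}\|$.

\begin{lemma}\label{lem:alias}
For $\nu=\nu_n$, we have $|Q_{l,l'}|\le3^{(l-n)_++(l'-n)_+}$, and $Q_{l,l'}=0$ if $l+l'<2n$.
\end{lemma}

\begin{proof}
The second statement is exactness. It also gives $\|h_l\|_\nu=1$ for $l<n$, while $\|h_n\|_\nu=0$. The nodes satisfy $|w|\le2\sqrt n$, so at the nodes $|h_{l+1}|\le2|h_l|+|h_{l-1}|$ for $l\ge n$. Hence $\|h_l\|_\nu\le3^{(l-n)_+}$, which implies the first statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Take $\rho=1/(2\sqrt\kappa)\ge6$ in Lemma~\ref{lem:decay}, so that $A^2\le e^{7k/4}$. Up to symmetry, the nonzero terms of \eqref{eq:T} have $l=n+j$ and $l'=n+j'$ with $|j'|\le j$. For these,
\[
\|Ph_l\|\le A\rho^{-k-j},\qquad 3^{(j')_+}\|Ph_{l'}\|\le A\rho^{-(k-j)_+}.
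\]
Therefore
\[
\eps_1(\nu_n,X)\le2A^2\rho^{-2k}\sum_{j\ge0}(2j+1)3^j\rho^{-(j-k)_+}.
\]
The terms with $j\le k$ add up to $k3^{k+1}+1$, and the others to at most $(2k+5)3^k$. The total is at most $11k3^k$. Since $12e^{7/4}<70$, the theorem follows.
\end{proof}

\section{The limiting error operator}\label{sec:limit}

We identify $h_{m+a}$ with the function $z^a$ on the unit circle $z=e^{i\theta}$. This places $L^2(\gamma)$, for every $M$, inside the single space $L^2(d\theta/2\pi)$. Projections and error operators are extended by zero. Let $\mathcal H$ be the closed span of $\{z^a:a\le0\}$ and let $\PP_0$ be the projection onto it. Define
\[
\chi(z)=\tfrac12(z^{-2}-z^2),\qquad u_v=e^{v\chi},\qquad\PP_v=u_v\PP_0u_v^{-1}.
\]
Since $|u_v|=1$ on the circle, $\PP_v$ is the orthogonal projection onto $u_v\mathcal H$.

\subsection{The limit of the data}

\begin{lemma}\label{lem:strong}
Let $(X_M)$ be regular with variance $v$, with repeated points allowed. The projections $P_M$ onto $\EE(X_M)$ converge strongly to $\PP_v$. Moreover, for every $\rho\ge2$ there is $C_\rho$ such that, for all large $M$,
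\begin{equation}\label{eq:tail}
\|P_Mz^a\|\le C_\rho\,\rho^{-a_+}\qquad\text{for all }a.
\end{equation}
\end{lemma}

\begin{proof}
The estimate \eqref{eq:tail} is Lemma~\ref{lem:decay} with $n=M$.

By regularity and the logarithmic series, $\omega(z/\sqrt M)\to e^{-vz^2/2}$ locally uniformly. Write $1/\omega=\sum_r\tilde\omega_rt^r$. Then $M^{-r/2}\omega_r$ and $M^{-r/2}\tilde\omega_r$ converge to the Taylor coefficients of $e^{-vz^2/2}$ and $e^{vz^2/2}$ respectively. By \eqref{eq:omega} on $|t|=4/\sqrt M$, both are $O(4^{-r})$, uniformly for large $M$.

Fix $a\ge0$. The solution $c(t)=t^{m-a}/\omega(t)$ of \eqref{eq:rec} shows that
\[
\sum_{r\ge0}i^r\tilde\omega_r\sqrt{\frac{(m-a)!}{(m-a+r)!}}\;z^{r-a}\in\EE(X_M).
\]
For fixed $a\ge1$, equation \eqref{eq:rec} with $l=m+a$ says that
\[
\sum_{r=0}^M(-i)^r\omega_r\sqrt{\frac{(m+a-r)!}{(m+a)!}}\;z^{a-r}\perp\EE(X_M).
\]
Each square root, multiplied by $M^{r/2}$, tends to $1$ and is at most $2^r$ for large $M$; for the second one use \eqref{eq:fact}. By dominated convergence, the two vectors tend in norm to $z^{-a}e^{-vz^2/2}$ and $z^ae^{vz^{-2}/2}$. Limits of the first kind span a dense subspace of $u_v\mathcal H$, and those of the second kind a dense subspace of $u_v\mathcal H^\perp$. Strong convergence follows.
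\end{proof}

\subsection{The limit of the rule}
Let $\JJ^0_M$ be the Hermite Jacobi matrix with indices $0,\dots,m$. Its only nonzero entries are $\sqrt l$ in positions $(l-1,l)$ and $(l,l-1)$. Fix $p\ge0$, vectors $g_M\to g$ in $\RR^p$, and real symmetric $p\times p$ matrices $\Lambda_M\to\Lambda$. Put
\[
\JJ_M=\begin{pmatrix}\JJ^0_M&\sqrt M\,e_mg_M^{\mathsf T}\\ \sqrt M\,g_Me_m^{\mathsf T}&\sqrt M\,\Lambda_M\end{pmatrix}.
\]
The spectral measure of $\JJ_M$ at $e_0$ is a rule with at most $M+p$ nodes. We call these rules a \emph{bordered sequence}. Its \emph{symbol} is
\begin{equation}\label{eq:symbol}
B(z)=\frac{z(z-\Gamma(\xi))}{1-z\Gamma(\xi)},\qquad\text{where}\quad\xi=z+\frac1z,\quad\Gamma(\xi)=g^{\mathsf T}(\xi-\Lambda)^{-1}g .
\end{equation}
Write $B(z)=\sum_r\beta_rz^r$ near $0$, with $\beta_r=0$ for $r\le1$.

\begin{lemma}\label{lem:border}
\begin{enumerate}
\item[(a)] For a bordered sequence, $Q_{m+a,m+b}$ vanishes if $a+b\le1$, is bounded by $C^{a_++b_+}$ with $C$ independent of $M$, and tends to $-\beta_{a+b}$ as $M\to\infty$.
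\item[(b)] The rules $\nu_{M+k-1}$ form a bordered sequence with symbol $z^{2k}$.
\item[(c)] Every finite Blaschke product $B$ with real coefficients and $B(0)=B'(0)=0$ is the symbol of a bordered sequence with $p\le\frac12\deg B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A closed walk from index $0$ needs at least $2m+2$ steps to visit the border. So the rule is exact up to degree $2m+1$, which is the first claim.

Put $y_a^M=h_{m+a}(\JJ_M)e_0$. Then $Q_{m+a,m+b}=\langle y^M_a,y^M_b\rangle-\delta_{ab}$, and $y_a^M=e_{m+a}$ for $a\le0$. The Hermite recurrence and $\|\JJ_M\|=O(\sqrt M)$ give $\|y_a^M\|\le C^{a_+}$, which is the second claim.

Relabel $e_{m+a}$ as $\mathbf e_a$ for $a\le0$. Then $\JJ_M/\sqrt M$ converges entrywise to a bounded symmetric operator $\JJ$ on $\ell^2(\mathbb Z_{\le0})\oplus\RR^p$. It couples consecutive $\mathbf e_a$ with weight $1$, couples $\mathbf e_0$ to $\RR^p$ through $g$, and has last block $\Lambda$. By induction, $y^M_a\to y_a$, where
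\[
y_a=\mathbf e_a\quad(a\le0),\qquad y_{a+1}+y_{a-1}=\JJ y_a\quad(a\in\mathbb Z).
\]
Let $Q^\infty_{a,b}=\langle y_a,y_b\rangle-\delta_{ab}$. By symmetry of $\JJ$, the difference $Q^\infty_{a+1,b}-Q^\infty_{a,b+1}$ is unchanged when $a$ and $b$ both decrease by $1$. It vanishes for $a,b<0$, hence always. Thus $Q^\infty_{a,b}=Q^\infty_{a+b,0}$.

For small real $z\ne0$, the vector $Y=\sum_{a\ge0}y_az^a$ satisfies $(\xi-\JJ)Y=z^{-1}\mathbf e_0-\mathbf e_{-1}$. Direct substitution shows that
\[
(\xi-\JJ)^{-1}\mathbf e_0=\frac{z}{1-z\Gamma(\xi)}\Big(\sum_{a\le0}z^{-a}\mathbf e_a\ \oplus\ (\xi-\Lambda)^{-1}g\Big).
\]
Hence $\langle Y,\mathbf e_0\rangle=(1-z^2)/(1-z\Gamma(\xi))=1-B(z)$. This says that $Q^\infty_{r,0}=-\beta_r$.

(b) The rule $\nu_n$ is the spectral measure of $\JJ_n^0$ at $e_0$ \cite{GW}, so these rules are bordered with $p=k-1$. The vectors $y_a$ with $a<k$ are orthonormal, and $y_k=0$. The recurrence then gives $y_{k+j}=-y_{k-j}$, so $Q^\infty_{r,0}=-\delta_{r,2k}$.

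(c) The function $(1+B)/(1-B)$ has positive real part in the disc and equals $1$ at $0$. Its Herglotz measure is a probability measure on the $\deg B$ solutions of $B(\zeta)=1$, invariant under conjugation. Let $\sigma$ be its image under $t=2\operatorname{Re}\zeta$. Then
\[
\frac{1+B(z)}{1-B(z)}=\int\frac{1-z^2}{1-tz+z^2}\,d\sigma(t)=\Big(\frac1z-z\Big)\int\frac{d\sigma(t)}{\xi-t},
\]
and $\int t\,d\sigma=0$ because $B'(0)=0$. Solving \eqref{eq:symbol} for $\Gamma$, we see that we need
\[
\Gamma(\xi)=\frac\xi2-\frac12\Big(\frac1z-z\Big)\frac{1+B}{1-B}
=\frac\xi2-\frac12\int\frac{\xi^2-4}{\xi-t}\,d\sigma(t)=\frac12\int\frac{4-t^2}{\xi-t}\,d\sigma(t).
\]
The measure $\sigma$ has at most $\frac12\deg B$ atoms $t_j$ in $(-2,2)$. Take $\Lambda_M=\operatorname{diag}(t_j)$, and let $g_M$ have entries $\big(\frac12(4-t_j^2)\sigma(\{t_j\})\big)^{1/2}$.
\end{proof}

We now combine the two limits. For $F=\sum F_az^a$, write $F^\#=\sum\overline{F_a}z^a$.

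\begin{prop}\label{prop:limit}
Let $P_M$ be finite rank orthogonal projections in $L^2(\gamma)$ that satisfy \eqref{eq:tail} for every $\rho\ge2$ and converge strongly to $\PP_v$. Consider a bordered sequence whose symbol $B$ is a finite Blaschke product. Its error operators on the ranges of the $P_M$ converge in trace norm to the operator $T=\PP_vT\PP_v$ given by
\begin{equation}\label{eq:form}
\langle Tu_vG,u_vG\rangle=-\frac1{2\pi}\int_0^{2\pi}u_v(z)^2B(1/z)\,G(z)G^\#(z)\,d\theta,\qquad G\in\mathcal H .
\end{equation}
For every $\eta>0$,
\begin{equation}\label{eq:contour}
\|T\|\le\max_\theta\;e^{-2v\sinh(2\eta)\cos2\theta}\,|B(e^{-\eta+i\theta})| .
\end{equation}
\end{prop}

\begin{proof}
Each term of \eqref{eq:T} with $l=m+a$ and $l'=m+b$ converges in trace norm, by strong convergence and Lemma~\ref{lem:border}(a). Taking $\rho$ large in \eqref{eq:tail}, we bound its trace norm by a constant times $2^{-a_+-b_+}$. This is summable over $a+b\ge2$. So the operators converge in trace norm, and for $F=u_vG$,
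\[
\langle TF,F\rangle=-\sum_{a,b}\beta_{a+b}F_a\overline{F_b}.
\]
This is minus the constant Fourier coefficient of $B(1/z)FF^\#$. Since $u_v^\#=u_v$, we obtain \eqref{eq:form}.

The functions $G$ and $G^\#$ belong to the Hardy space of $|z|>1$. We may therefore move the integral to $|z|=e^\eta$, where their $L^2$ norms are at most $\|G\|$. The Cauchy--Schwarz inequality gives \eqref{eq:contour}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}
(a) Here $B=z^{2k}$, and $u_v^2=\sum_r(-1)^rJ_r(2v)z^{2r}$. In the orthonormal basis $u_vz^{-a}$, $a\ge0$, the form \eqref{eq:form} has entries $-(-1)^rJ_r(2v)$ with $r=k+(a+b)/2$ when $a+b$ is even. The other entries are zero. Separating even and odd indices, and changing the signs of alternate basis vectors in each class, we find
\[
T\cong-(-1)^kH_k(v)\ \oplus\ (-1)^kH_{k+1}(v).
\]
Deleting the first column of $H_k$ gives $H_{k+1}$, so $\|H_{k+1}\|\le\|H_k\|$. The norm and the Fredholm determinant are continuous in trace norm, and (a) follows.

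\smallskip
(b) Put $\eta=v^{-1/3}$. We use the classical limit $\eta^{-1}J_r(2v)\to\Ai(y)$ as $v\to\infty$ with $(r-2v)\eta\to y$; see \cite[Section~4]{BOO}. Cauchy's formula for the generating function, on the circle of radius $e^\eta$, gives for $v\ge1$
\[
|J_r(2v)|\le\frac{e^{-r\eta}}{2\pi}\int_0^{2\pi}e^{2v\sinh\eta\cos\theta}d\theta\le C\eta\,e^{-(r-2v)\eta}.
\]
Realize $H_k(v)$ on $L^2(0,\infty)$ by the step kernel $\eta^{-1}J_{k+\lfloor x/\eta\rfloor+\lfloor y/\eta\rfloor}(2v)$. This kernel tends to $\Ai(s+x+y)$ and is dominated by $Ce^{-x-y}$. Hence $H_k\to\mathcal A_s$ in Hilbert--Schmidt norm, and $\tr H_k\to\tr\mathcal A_s$. The same holds for $H_{k+1}$. Since $\det(I+H)e^{-\tr H}$ is continuous in Hilbert--Schmidt norm,
\[
D_k(v)\to\det(I-\mathcal A_s)\det(I+\mathcal A_s)=F_2(s).
\]

\smallskip
(c) The operators
\[
U_rf(w)=e^{-r/2}\exp\big(\tfrac14(1-e^{-2r})w^2\big)f(e^{-r}w)
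\]
form a unitary group on $L^2(\gamma)$, and $\|f\|_{\nu_M^r}=\|U_rf\|_{\nu_M}$. So we must estimate the error operator of $\nu_M$ on $U_r\EE(X_M)$. The generator $\mathcal D=\frac12(w^2-1)-w\,d/dw$ satisfies
\[
2\mathcal Dh_l=\sqrt{(l+1)(l+2)}\,h_{l+2}-\sqrt{l(l-1)}\,h_{l-2}.
\]
If $f$ is entire of exponential type, $r\mapsto U_rf$ is holomorphic with values in $L^2(\gamma)$ for $|r|<\pi/4$. Thus $U_rf=\sum_jr^j\mathcal D^jf/j!$.

Let $r=v(X_M)/M$ and fix $\rho\ge2$. From $(l+2j)^j\le(2l)^j+(4j)^j$ we get, for large $M$,
\begin{equation}\label{eq:series}
\frac{(r\rho^2)^j(l+2j)^j}{j!}\le\frac{(2r\rho^2l)^j}{j!}+2^{-j}.
\end{equation}
As $\|\mathcal D^jh_l\|\le(l+2j)^j$, we may pass to the limit termwise in the series for $U_rh_{m+a}$. This gives $U_rz^a\to e^{-v\chi}z^a$. So the unitary operators $U_r$, extended by the identity, converge strongly to $u_v^{-1}$. It follows that $U_rP_MU_r^{-1}\to\PP_0$ strongly.

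Next, let $f\in\EE(X_M)$ with $\|f\|=1$. By \eqref{eq:tail}, the $l$-th coefficient of $\mathcal D^jf$ is at most $C_\rho\rho^{2j}(l+2j)^j\rho^{-(l-m)_+}$ in modulus. By \eqref{eq:series}, that of $U_rf$ is at most
\[
C_\rho(e^{2r\rho^2l}+2)\rho^{-(l-m)_+}\le C_\rho'(\rho/2)^{-(l-m)_+}
\]
for large $M$. Since $\rho$ is arbitrary, $U_rP_MU_r^{-1}$ satisfies \eqref{eq:tail}. Proposition~\ref{prop:limit} now applies with $v=0$ and $B=z^2$, and in this case \eqref{eq:form} vanishes identically. \qed

\section{Optimal rules on an interval}\label{sec:optimal}

This section proves Theorem~\ref{th:optimal}. Any sequence of data sets in $[-\tau,\tau]$ has, after centering, a regular subsequence with variance in $[0,\tau^2]$. Put $\psi(\theta)=(-\cos2\theta)_+$. By \eqref{eq:contour}, a bordered sequence $\nu^{(M)}$ with Blaschke symbol $B$ satisfies
\begin{equation}\label{eq:uniform}
\limsup_{M\to\infty}\ \sup_{X\subset[-\tau,\tau],\ |X|=M}\eps(\nu^{(M)},X)\le\max_\theta\;e^{2\tau^2\sinh(2\eta)\psi(\theta)}|B(e^{-\eta+i\theta})| .
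\end{equation}
The factor $\pi$ between \eqref{eq:GH} and \eqref{eq:opt} will be the ratio of the maximum of $\psi$ to its mean.

\subsection{The Gauss--Hermite rule}
For $B=z^{2k}$ and $\eta=\tau^{-2/3}$, the right side of \eqref{eq:uniform} is $\exp(O(1)-2(k-2\tau^2)\tau^{-2/3})$. This gives the upper bound in \eqref{eq:GH}.

For the lower bound, choose $s$ with $\|\mathcal A_s\|>\Delta$ and put $k_0=\lfloor2\tau^2+s\tau^{2/3}\rfloor$. For large $\tau$, Theorem~\ref{th:limit}(b) gives $\|H_k(\tau^2)\|\ge\|H_{k_0}(\tau^2)\|>\Delta$ for $1\le k\le k_0$. Take sets $X_M$ with variance tending to $\tau^2$, by placing half of the points near each endpoint. By Theorem~\ref{th:limit}(a), all $\nu_n$ with $M\le n<M+k_0$ fail for large $M$. The rules with $n<M$ fail because $\widehat\KK$ is singular.

\subsection{A better rule}
Fix $\delta>0$. The function $(\pi\psi+\delta)/(1+\delta)$ is even, positive and continuous, with mean $1$. It is uniformly approximated by its Poisson integral at a radius close to $1$. That integral is in turn uniformly approximated by averages
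\[
\frac1D\sum_{j=1}^D\frac{1-|\zeta_j|^2}{|e^{i\theta}-\zeta_j|^2},
\]
where the points $\zeta_j$ of the disc form a list closed under conjugation. This average equals $|b'(e^{i\theta})|/D$ for $b(z)=\prod_j(z-\zeta_j)/(1-\overline{\zeta_j}z)$. So there are $c>0$ and a Blaschke product $b$ of degree $D$ with real coefficients, depending only on $\delta$, such that
\[
\frac{1+\delta}{\pi D}\,|b'(e^{i\theta})|\ge\psi(\theta)+c\qquad\text{for all }\theta .
\]

Let $L=\lceil4(1+\delta)\tau^2/(\pi D)\rceil$ and $B=z^2b^L$. We have $\log|b(e^{-\eta+i\theta})|=-\eta|b'(e^{i\theta})|+O(\eta^2)$ uniformly in $\theta$. So the logarithm of the right side of \eqref{eq:uniform} is at most $\tau^2(-4c\eta+O(\eta^2))$. For a small fixed $\eta$ and all large $\tau$, this is less than $\log\Delta$. By Lemma~\ref{lem:border}(c), $B$ is the symbol of rules with at most
\[
M+1+\frac{LD}2\le M+\frac2\pi(1+\delta)\tau^2+1+\frac D2
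\]
nodes. As $\delta$ is arbitrary, the upper bound in \eqref{eq:opt} follows.

\subsection{A lower bound for all rules}
Since $N^*(M,\tau)\ge N^*(M-1,\tau)$, we may assume that $M$ is even. Suppose that $\nu$ has nodes $w_1,\dots,w_N$ and $\eps(\nu,X)\le\Delta$ for all $M$-point sets $X\subset[-\tau,\tau]$. Let $\Pi_j$ denote the polynomials of degree less than $j$. Letting data points merge, we find that
\begin{equation}\label{eq:MZ}
(1-\Delta)\|f\|^2\le\|f\|_\nu^2\le(1+\Delta)\|f\|^2
\end{equation}
holds on each of the spaces
\[
\EE^0=\Pi_M,\qquad\EE^1=e^{i\tau w}\Pi_{M/2}+e^{-i\tau w}\Pi_{M/2}.
\]
We show that $\EE^1$ needs more nodes near the origin than $\EE^0$ can use.

For an integer $d\ge1$, let $\varphi(\xi)=1/(1+(\xi^2/2)^d)$, and let $\Phi$ be multiplication by $\varphi(w/\sqrt M)$. For $\iota=0,1$, let $S^\iota$ and $\widetilde S^\iota$ be the compressions of $\Phi$ to $\EE^\iota$ in $L^2(\gamma)$ and in $L^2(\nu)$ respectively. They agree on every $f\in\EE^\iota$ with $\Phi f\in\EE^\iota$. This includes all $f$ whose polynomial factors are divisible by $1+(w^2/2M)^d$, a subspace of codimension at most $4d$. By \eqref{eq:MZ}, both operators are bounded in the norm of $L^2(\gamma)$ by a constant depending only on $\Delta$. Hence
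\[
|\tr S^\iota-\tr\widetilde S^\iota|\le C_\Delta d .
\]

Let $\ell^\iota_j\in[0,1]$ be the diagonal entries of the orthogonal projection of $L^2(\nu)$ onto $\EE^\iota$. They add up to $M$. Since $0\le\varphi\le1$,
\[
\tr\widetilde S^1-\tr\widetilde S^0=\sum_{j=1}^N\varphi(w_j/\sqrt M)(\ell^1_j-\ell^0_j)\le\sum_{j=1}^N(1-\ell_j^0)=N-M .
\]
With $P_M$ the projection onto $\EE^1$ in $L^2(\gamma)$, we conclude that
\begin{equation}\label{eq:count}
N-M+2C_\Delta d\ \ge\ \tr S^1-\tr S^0=\sum_{a\ge-m}\langle(P_M-\PP_0)z^a,\Phi z^a\rangle .
\end{equation}

The right side does not involve $\nu$, and we compute its limit. By Lemma~\ref{lem:strong}, $P_M\to\PP_{\tau^2}$ strongly. By the two bounds in \eqref{eq:decay} with $n=M$ and $\rho=4$, we have $\|(P_M-\PP_0)z^a\|\le C2^{-|a|}$ for $a\ge-m$, uniformly for large $M$. Multiplication by $w/\sqrt M$ converges on Laurent polynomials to multiplication by $2\cos\theta$. So its resolvents converge strongly, and $\Phi z^a\to\varphi(2\cos\theta)z^a$. By dominated convergence, the sum in \eqref{eq:count} tends to $\tr\big(\varphi(2\cos\theta)(\PP_{\tau^2}-\PP_0)\big)$.

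Now $\frac{d}{dv}\PP_v=u_v[\chi,\PP_0]u_v^{-1}$, and $u_v$ commutes with $\varphi(2\cos\theta)$. The commutator $[\chi,\PP_0]$ sends $z^a$ to $-\frac12z^{a+2}$ for $a=-1,0$, to $-\frac12z^{a-2}$ for $a=1,2$, and to $0$ otherwise. The limit therefore equals
\[
\tau^2\tr\big(\varphi(2\cos\theta)[\chi,\PP_0]\big)=-\frac{\tau^2}\pi\int_0^{2\pi}\frac{\cos2\theta\,d\theta}{1+(1+\cos2\theta)^d}=\frac{2\tau^2}\pi+O\Big(\frac{\tau^2}{d^2}\Big).
\]
The last step uses that $1/(1+(1+y)^d)$ differs from the indicator of $\{y<0\}$ by at most $e^{-d|y|/2}$ on $[-1,1]$. Taking $d=\lceil\tau^{2/3}\rceil$ gives
\[
\liminf_{M\to\infty}\big(N^*(M,\tau)-M\big)\ge\frac2\pi\tau^2-O(\tau^{2/3}).
\]
This completes the proof of Theorem~\ref{th:optimal}. \qed

\section{Tensor rules in $\RR^q$}\label{sec:scattered}

\subsection{Arbitrary data}
For the rule $\nu_n^{\otimes q}$, both $\KK$ and $\widehat\KK$ are entrywise products of $q$ univariate matrices. Suppose that $X\subset[-\tau,\tau]^q$ has at most $M_0\ge2$ distinct values in each coordinate. Suppose also that $k=n-M_0+1\ge576\tau^2$ and $\epsilon=22k(280\tau^2/k)^k\le1$. Theorem~\ref{th:bound} and the Schur product theorem give
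\[
(1-\epsilon)^q\,\KK\ll\widehat\KK\ll(1+\epsilon)^q\,\KK .
\]
So $n=M+O(1)$ always suffices, and points on a coordinate axis require $n\ge M$. On a full grid with $M=M_0^q$ points, $n^q=(1+o(1))M$ nodes suffice. Theorem~\ref{th:scattered} places random data between these two cases.

\subsection{Random data}
In this subsection, degree means total degree, and $C$ denotes constants depending on $q$, $\tau$ and the density. Let $|F|_1$ be the sum of the absolute values of the monomial coefficients of a polynomial $F$.

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}: if $F$ is real of degree at most $j$, $V\subset\RR^q$ is a convex body, and $S\subset V$ has positive measure, then $\sup_V|F|\le(4q|V|/|S|)^j\sup_S|F|$. For $V=[-\tau,\tau]^q$, the Chebyshev expansion gives $|F|_1\le C^j\sup_V|F|$. Applying both facts to a sublevel set, we see that a sample point $x$ satisfies
\begin{equation}\label{eq:small}
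\operatorname{Prob}\big(|F(x)|\le t^j|F|_1\big)\le Ct\qquad(F\ne0,\ j\ge1,\ t>0).
\end{equation}
Let $d$ be the least integer with $\binom{d+q}q\ge M$, so that $d^q\sim q!\,M$.

\begin{lemma}\label{lem:lagrange}
Fix $\eta>0$. With probability tending to $1$, there are polynomials $\ell_1,\dots,\ell_M$ of degree at most $(1+\eta)d$ such that $\ell_j(x_i)=\delta_{ij}$ and $|\ell_j|_1\le d^{\eta d}$.
\end{lemma}

\begin{proof}
With probability $1-O(1/M)$, the first coordinates of the points are $M^{-3}$-separated.

Fix $j$, and consider the vectors $(x_i^\alpha)_{|\alpha|\le d}$ for $i\ne j$. Let $s_i$ be the distance from the $i$-th vector to the span of the earlier ones. Then $s_i\ge|F(x_i)|$, where the coefficients of $F$ form a unit vector orthogonal to that span. By \eqref{eq:small}, the conditional expectation of $s_i^{-1/(2d)}$ given the earlier points is at most $C$. By Markov's inequality, the volume $\prod_is_i$ is at least $C^{-dM}$, except with probability $e^{-M}$.

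Put $W=d^{\eta d/2}$. As long as some vector is within distance $1/W$ of the span of the other remaining vectors, delete the first such vector. Each deletion multiplies the volume by at least $W$, and the volume never exceeds $C^{dM}$. So at most $CM/(\eta\log d)$ points are deleted. They are zeros of a polynomial $Z$ with $|Z|_1=1$ and degree at most $d'$, where $d'=o(d)$ is deterministic. We choose $Z$ independently of $x_j$. By \eqref{eq:small}, $|Z(x_j)|\ge M^{-2d'}=d^{-o(d)}$, except with probability $CM^{-2}$.

The dual basis of the remaining vectors gives Lagrange polynomials $L_i$ for the remaining points, of degree at most $d$ and with $|L_i|_1\le CMW$. Put $L_0=1-\sum_iL_i$, which vanishes at these points. There are at most $M$ polynomials in this list and they add up to $1$. So one of them has modulus at least $1/M$ at $x_j$. If it is $L_0$, let $F=L_0$. If it is $L_i$, let $F(x)$ be $L_i(x)$ times the first coordinate of $x-x_i$. In both cases $F$ vanishes at all remaining points, and $|F(x_j)|\ge M^{-4}$.

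The polynomial $\ell_j=FZ/(F(x_j)Z(x_j))$ has degree at most $d+1+d'$, and $|\ell_j|_1\le Wd^{o(d)}$. A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scattered}]
Let $\eta>0$ be small, and work on the event of Lemma~\ref{lem:lagrange}. Let $f=\sum_ja_je^{iw\cdot x_j}$ with $\|f\|=1$. Its coefficients in the tensor Hermite basis are
\[
\hat f_\alpha=\frac{i^{|\alpha|}c_\alpha}{\sqrt{\alpha!}},\qquad c_\alpha=\sum_jb_jx_j^\alpha,\qquad b_j=a_je^{-|x_j|^2/2}.
\]
Since $|c_\alpha|\le\sqrt{|\alpha|!}$ and $b_j=\sum_ib_i\ell_j(x_i)$, we have $|b_j|\le d^{\eta d}\sqrt{\lfloor(1+\eta)d\rfloor!}$.

Let $D=\lfloor(1+4\eta)d\rfloor$, and let $f^\flat$ be the truncation of the Hermite series of $f$ to degree $D$. Write $\nu=\nu_n^{\otimes q}$. The proof of Lemma~\ref{lem:alias} gives $\|h_\alpha\|_\nu\le3^{|\alpha|}$ for every $n$. Also $\alpha!\ge|\alpha|!\,q^{-|\alpha|}$. By Stirling's formula,
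\begin{equation}\label{eq:flat}
\|f-f^\flat\|+\|f-f^\flat\|_\nu\le Md^{\eta d}\sqrt{\lfloor(1+\eta)d\rfloor!}\,\sum_{r>D}\frac{C^r}{\sqrt{r!}}=d^{-(\eta/2-o(1))d}.
\end{equation}
This tends to $0$ uniformly in $f$ and $n$.

Suppose that $n^q\ge(1+\delta)q!\,M$. For small $\eta$ and large $M$ we have $n>D$, so $\|f^\flat\|_\nu=\|f^\flat\|$. By \eqref{eq:flat}, $\eps(\nu,X)=o(1)$.

Suppose instead that $n^q\le(1-\delta)q!\,M$. Then $n\le(1-\delta')d$ for large $M$, where $\delta'>0$ depends only on $\delta$ and $q$. The polynomials of degree at most $D$ form a space of dimension $((1+4\eta)^q+o(1))M$. By \eqref{eq:flat}, the truncations of elements of $\EE(X)$ form a subspace of dimension $M$. The multiples of $h_n$ in the first variable vanish at all nodes, and form a subspace of dimension at least $((\delta')^q-o(1))M$. If $(1+4\eta)^q<1+(\delta')^q$, the two subspaces intersect nontrivially. So some $f\in\EE(X)$ has $\|f\|=1$ and $\|f\|_\nu=o(1)$, and $\eps(\nu,X)\ge1-o(1)$.
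\end{proof}

\section{Conclusion}

For the Gaussian kernel, quadrature features can reproduce the whole spectrum of the Gram matrix in the relative sense, however ill-conditioned the matrix is. On the line, the cost beyond the rank is governed by the variance of the data. Asymptotically it is $2v$ nodes for the Gauss--Hermite rule, none if the variance is known, and $2\tau^2/\pi$ for the best rule that must serve all data in $[-\tau,\tau]$.

These are statements in exact arithmetic, and they concern accuracy rather than rank reduction. The constants $2$ and $2/\pi$ are proved with $M\to\infty$ first, and the lower bound assumes positive weights. In dimension $q\ge2$ we have treated only tensor Gauss--Hermite rules; the optimal count among all rules remains open.

\end{document}
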